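# Ignorable Measurement Error in Nonseparable Triangular Equations with Mismeasured Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask when an error-laden measurement $W$ can replace the true instrument $W^*$ in a nonseparable triangular model, so that control variable methods stay valid without any correction. Under a completeness condition on the endogeneity, this happens if and only if the first stage depends on an additive index $a(W^*)+s(\eta)$ and the error is of Berkson type on the scale of the same function $a$. I then find all classical error models with this property, without assuming that the error has a density or a given support. The error must be normal, gamma, log-gamma, log-beta or logit-beta, and I give the matching instrument densities and first stages in closed form. An exponential error is special: every instrument density has exactly one matching index. When two measurements are used jointly, only normal, log-gamma and exponential errors survive. Whenever the error cannot be ignored, the uncorrected structural derivative is biased in both directions, and I derive the leading term of the bias.

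## 1 Introduction

This paper determines when measurement error in the instrument is harmless in the model

$$Y=m(X,\epsilon),\qquad X=h(W^*,\eta),\qquad W^*\perp(\epsilon,\eta). \tag{1}$$

If $W^*$ is observed, the marginal effects of $X$ are identified as in Chesher (2003) and Imbens and Newey (2009). Wu (2024) identifies them by deconvolution when only two noisy measurements are observed. To motivate that step, Wu substitutes a measurement $W=W^*+U$ into the first stage, notes that $W$ is not independent of the unobservables in $X=h(W-U,\eta)$, and concludes that the standard methods become inconsistent. This shows that one triangular representation with instrument $W$ fails. It leaves open whether another one exists.

Sometimes one does. Take an Engel curve in which $W^*$ is income and total expenditure has constant income elasticity, $\log X=\lambda\log W^*+s(\eta)$. If $W^*$ and $U$ are independent gamma variables with a common scale, then $W^*/W$ is independent of $W$ (see Lukacs, 1955). Hence

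$$\log X=\lambda\log W+\{\lambda\log(W^*/W)+s(\eta)\},$$

and $W$ is independent of $\epsilon$ and the term in braces jointly. The standard methods are exactly valid, however large the error is. Centering the error only shifts $W$. By contrast, I show that with a linear first stage, a normal instrument and correlated normal unobservables, they fail for every non-normal error. Linearity is therefore neither necessary nor sufficient.

I call the error *ignorable* if (1) holds with $W$ in place of $W^*$, with the same outcome equation and some new first stage. Theorem 1 characterizes ignorability for general measurements, which may be vectors and need not be classical. Theorem 2, the main result, lists all ignorable designs with a classical error. Theorem 3 does the same for two measurements. One consequence is a proof of Wu's inconsistency claim under the compact support conditions of that paper. Another is that the claim fails for one of the two measurements in Wu's first simulation design.

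Apart from Wu (2024), the closest econometric work is Kasy (2011), who shows that the existence of a control function restricts the dimension of first-stage heterogeneity. Here the first stage in terms of $W$ has two unobservables, and I determine exactly when they collapse into one. Blundell and Matzkin (2014) answer the corresponding question for simultaneous equations. Schennach, White and Chalak (2012) and Chalak (2017) study derivative ratios and Wald estimands with mismeasured instruments, which do not use a control variable.

The proof of Theorem 2 requires finding all independent $W^*$ and $U$ for which some $a(W^*)-b(W^*+U)$ is independent of $W^*+U$. Two parts of this problem have been studied in other fields.

- Zhang and Hyvärinen (2009), working on causal discovery, assume a three times differentiable error density that is positive on the whole line. They obtain the error laws in rows 1–3 of my Table 1. They outline the proof, and describe some of the matching densities and indices only asymptotically or numerically.
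- Koudou and Vallois (2012) extend the Matsumoto–Yor property (Matsumoto and Yor, 2001; Letac and Wesołowski, 2000). They assume smooth positive densities on $(0,\infty)$, that $b=a$, that $-a$ is a bijection of $(0,\infty)$, and that $1/a'$ is a power series. Their solutions belong to rows 4 and 5. Their derivation divides by the second derivative of the log error density, so the infinite-dimensional family in row 6 is missing from their list.

Both papers derive versions of the differential equations in my Lemma 6. I prove the regularity and the shape of the support of the error, where they assume both, and I solve all cases explicitly.

Section 2 sets out the model, and Section 3 characterizes ignorability. Section 4 studies the bias of the uncorrected estimand. Section 5 applies the results to Wu's simulation designs, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

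The researcher observes $(Y,X,W)$, where $(Y,X)$ follows (1) and $W$ is a measurement of $W^*$. I write $w,z,n,e$ for values of $W^*,W,\eta,\epsilon$. Subscripts on structural functions denote partial derivatives.

**Assumption 1.** The function $m$ is $C^1$ with $m_\epsilon>0$. The instrument $W^*$ takes values in an open interval $I=(i_-,i_+)$, and $\eta$ is uniform on $(0,1)$. The function $h$ is $C^1$ on $I\times(0,1)$ with $h_w>0$ and $h_n>0$.

**Assumption 2.** $(W^*,W)\perp(\epsilon,\eta)$.

**Assumption 3.** If $\phi$ is bounded and $E[\phi(\eta)\mid\epsilon]=0$ a.s., then $\phi(\eta)=0$ a.s.

Assumption 3 is bounded completeness. It holds, for example, if $(\epsilon,\eta)$ has a Gaussian copula with nonzero correlation. Some such condition is needed, because every error is harmless when $X$ is exogenous. I use it only to prove necessity. Without it, Theorems 1–3 characterize the designs in which the error is ignorable for *every* joint law of $(\epsilon,\eta)$.

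Let $F(x\mid z)$ be the CDF of $X$ given $W=z$. A researcher who ignores the error uses the control variable $V=F(X\mid W)$.

**Definition 1.** The error in $W$ is *ignorable* if $W\perp(\epsilon,V)$.

Each of $\epsilon$ and $V$ is always independent of $W$, so only joint independence is at stake. Ignorability is equivalent to the existence of a representation $X=\tilde h(W,\tilde\eta)$ with $\tilde h$ strictly increasing in a scalar $\tilde\eta$ and $W\perp(\epsilon,\tilde\eta)$. Indeed, any such representation has $V=F_{\tilde\eta}(\tilde\eta)$. Conversely, one can take $\tilde\eta=V$ and let $\tilde h$ be the conditional quantile function.

Let $K_z$ be the law of $W^*$ given $W=z$, and let $Q(z,t)$ be its left-continuous quantile function. I consider two alternative measurement assumptions.

**Assumption 4 (general measurement).** $W$ takes values in a connected set $\mathcal Z\subset\mathbb R^k$ contained in its support. The function $Q$ maps $\mathcal Z\times(0,1)$ continuously onto $I$ and is strictly increasing in $t$. For no $t$ is $Q(\cdot,t)$ constant.

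**Assumption 5 (classical measurement).**

(i) $h$ is $C^\infty$, and $W^*$ has a density $f$ that is positive and $C^\infty$ on $I$ and zero elsewhere.

(ii) $W=W^*+U$, where $U$ is nonconstant and independent of $W^*$.

(iii) With $f_W(z)=E[f(z-U)]$, the set $\mathcal Z=\{f_W>0\}$ is an interval on which $f_W$ is finite and continuous.

Assumption 5 allows $U$ to be discrete or singular and to have gaps in its support. Part (iii) holds, for example, if $f$ is bounded and continuous on $\mathbb R$ and those gaps are shorter than $I$. It cannot simply be dropped: if $I=(0,1)$ and $U$ is an integer, then $W$ reveals $W^*$.

## 3 Identification

### 3.1 Ignorability for a general measurement

Berkson's (1950) error is independent of the measurement, whereas a classical error is independent of the true value. I need Berkson's property to hold on some scale.

**Definition 2.** A $C^1$ function $a:I\to\mathbb R$ with $a'>0$ is a *Berkson index* if, for some function $b$,

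$$a(W^*)=b(W)+\xi,\qquad \xi\perp W. \tag{2}$$

The first stage *has index $a$* if, for some $C^1$ functions $\psi$ and $s$ with positive derivatives,

$$h(w,n)=\psi\big(a(w)+s(n)\big). \tag{3}$$

**Theorem 1.** *Under Assumptions 1–4, the error is ignorable if and only if the first stage has an index that is a Berkson index. A Berkson index, if one exists, is unique up to positive affine transformations. The "if" part needs only Assumptions 1 and 2.*

*Proof.* See Appendix B.

Thus a first stage that cannot be made additive by transformations tolerates no measurement of this kind, not even one with a Berkson error.

### 3.2 Ignorability under classical measurement error

The Berkson property is preserved by the following *normalizations*: shifting $W^*$ or $U$, multiplying both by the same nonzero constant, and replacing $a$ by an affine transformation of it that is increasing in the new instrument.

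**Table 1. Classical designs with a Berkson index.** Here $r=1/a'$ and $p,q>0$. Densities are given up to a constant, and $\theta$ is any real number that makes $f$ integrable.

| Row | Error density $g(u)$ | Index and support | Instrument density $f(w)$ |
|---|---|---|---|
| 1. Normal | $e^{-u^2/2}$ | $r=1$; $I=\mathbb R$ | any normal |
| 2. Log-gamma | $\exp(qu-e^u)$ | $r=1-\alpha e^w$, $\alpha\ge0$; $I=\{r>0\}$ | $r^{-1}\exp(qw-\delta e^{-w}+\theta a)$, $\delta\ge0$ |
| 3. Logit-beta | $e^{pu}(1+e^u)^{-p-q}$ | $r=1-\alpha e^w-\delta e^{-w}$, $\alpha,\delta\ge0$, $4\alpha\delta<1$; $I=\{r>0\}$ | $r^{(p+q)/2-1}\exp(\frac{p-q}2w+\theta a)$ |
| 4. Gamma, $q\ne1$ | $u^{q-1}e^{-u}$, $u>0$ | $r=\alpha w+\delta w^2$, $\alpha,\delta\ge0$, $\alpha+\delta>0$; $I=(0,\infty)$ | $r^{-(q+1)/2}\exp(-w+\theta a)$ |
| 5. Log-beta, $q\neq1$ | $e^{-pu}(1-e^{-u})^{q-1}$, $u>0$ | $r=\gamma+\alpha e^w+\delta e^{-w}>0$ on $I=(i_-,\infty)$, with $i_-\ge-\infty$ and $a(i_-)=-\infty$ | $r^{-(q+1)/2}\exp(-(p+\frac{q-1}2)w+\theta a)$ |
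| 6. Exponential | $e^{-u}$, $u>0$ | $a=\log\int_{-\infty}^we^tf(t)\,dt$; any $I$ | arbitrary |

Values of $a$ at the endpoints of $I$ are understood as limits.

**Theorem 2.** *Under Assumptions 1–3 and 5, the error is ignorable if and only if the first stage has an index $a$ such that, after a normalization, the law of $U$, the density $f$ and the index $a$ form a row of Table 1.*

*Proof.* See Appendix B.

In particular, an error that is bounded, has an atom, or is Laplace or Student distributed is never ignorable, whatever the first stage and the instrument density. On the positive side, row 4 with $r=w$ is the example in the Introduction, and $r=w^2$ gives the Matsumoto–Yor property. Row 3 with $p=q=1$ and $\theta=0$ pairs a logistic error with an instrument that is uniform on $(i_-,i_+)$, and the index is $\log\{(e^w-e^{i_-})/(e^{i_+}-e^w)\}$.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose the first stage has the index $a(w)=w$. The error is ignorable if and only if, after a normalization, (i) $U$ and $W^*$ are normal, (ii) $e^U$ and $e^{-W^*}$ are gamma, or (iii) $U$ and $-W^*$ are exponential.*

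*Proof.* See Appendix B.

### 3.3 Ignorability with two measurements

A researcher with two measurements could condition on both when computing the control variable.

**Theorem 3.** *Let Assumptions 1–3 and 5(i) hold with $W=(W_1,W_2)$, where $W_j=W^*+U_j$ and $W^*,U_1,U_2$ are mutually independent. Let each $U_j$ have a bounded density $g_j$ that is positive and $C^\infty$ on an open interval $J_j$ and zero elsewhere. The error in $W$ is ignorable if and only if, after a normalization, one of the following holds and the error in the stated scalar measurement $\bar W$ is ignorable.*

*(a) Both errors are normal, and $\bar W$ is the precision-weighted mean of $W_1$ and $W_2$.*

*(b) $g_j(u)\propto\exp(q_ju-e^u)$ for $j=1,2$, and $\bar W=\log(e^{W_1}+e^{W_2})$.*

*(c) Both errors are exponential on $(0,\infty)$, and $\bar W=\min(W_1,W_2)$.*

*Proof.* See Appendix B.

In the three cases $\bar W-W^*$ is normal, log-gamma and exponential, so rows 1, 2 and 6 complete the classification. The next result covers Wu's setting, in which the support is compact and $h$ is strictly increasing in $\eta$ throughout it.

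**Corollary 2.** *Under the assumptions of Theorem 2 or Theorem 3, suppose $I$ is bounded and $h$ extends continuously to $[i_-,i_+]\times(0,1)$, remaining strictly increasing in $n$. Then the error is not ignorable.*

*Proof.* See Appendix B.

## 4 Estimation

### 4.1 The uncorrected estimand

The structural derivative is $\rho(y,x)=m_x(x,e)$, where $y=m(x,e)$. Putting a scalar $W$ in place of $W^*$ in the identification formula of Chesher (2003) and Wu (2024) gives

$$\rho^W(y,x,z)=-\frac{\partial_xF_{Y\mid X,W}}{\partial_yF_{Y\mid X,W}}+\frac{\partial_zF_{Y\mid X,W}}{\partial_yF_{Y\mid X,W}}\cdot\frac{\partial_xF(x\mid z)}{\partial_zF(x\mid z)}. \tag{4}$$

This is the population target of the estimator that Wu calls Method (2). Let $\tilde h(z,v)$ be the $v$-quantile of $X$ given $W=z$, and let $G(e,v,z)=P(\epsilon\le e\mid V=v,W=z)$. The following assumption makes (4) well defined.

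**Assumption 6.** $W$ and $\epsilon$ take values in open intervals $\mathcal Z$ and $\mathcal E$ contained in their supports. On $\mathcal E\times(0,1)\times\mathcal Z$, the functions $\tilde h$ and $G$ are $C^1$, and $\tilde h_z$, $\tilde h_v$ and $G_e$ are positive.

**Lemma 1.** *Under Assumptions 1, 2 and 6, at $x=\tilde h(z,v)$ and $y=m(x,e)$,*

$$\rho^W(y,x,z)-\rho(y,x)=-\frac{m_\epsilon(x,e)\,G_z(e,v,z)}{\tilde h_z(z,v)\,G_e(e,v,z)}. \tag{5}$$

**Theorem 4.** *Under Assumptions 1, 2 and 6, if the error is ignorable, then $\rho^W=\rho$ everywhere. If it is not, then $\rho^W-\rho$ takes both positive and negative values.*

*Proofs.* See Appendix B.

So, for a classical error, Table 1 also lists the cases in which Method (2) targets the right function. In the other cases $\rho^W$ is neither an upper nor a lower bound for $\rho$.

### 4.2 The bias when the error is small

I next expand the bias in the manner of Chesher (1991). Let $\mu=h_w/h_n$ and $C(e,n)=P(\epsilon\le e,\eta\le n)$.

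**Theorem 5.** *Let Assumptions 1, 2 and 5(i) hold with $W=W^*+\sigma U_0$, where $U_0$ is bounded, independent of $W^*$, and has mean zero and variance one. Fix $(e,n,w)$ with $n\in(0,1)$ and $w\in I$, and suppose $C$ is $C^\infty$ with $C_{en}>0$ near $(e,n)$. At $x=h(w,n)$ and $y=m(x,e)$, as $\sigma\to0$,*

$$\rho^W(y,x,w)-\rho(y,x)=-\frac{\sigma^2\,m_\epsilon}{2\,h_w\,C_{en}}\;\partial_n\!\big[C_{nn}\,\partial_w(\mu^2)\big]+O(\sigma^3). \tag{6}$$

*Proof.* See Appendix B.

The leading term does not involve the instrument density or the shape of the error law. It vanishes when the first stage has a linear index, because $\mu$ then does not depend on $w$. So a linear index removes the bias of order $\sigma^2$, but it removes all bias only in the three cases of Corollary 1.

## 5 The Monte Carlo Designs Revisited

Wu's two designs can be settled analytically. In both, $(\epsilon,\eta)$ is a correlated normal pair and $W^*$ is normal. The error in $W_1$ is normal. The error in $W_2$ is $\chi^2(2)-2$, a shifted exponential variable.

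**Design 1** has $X=W^*+\eta$. By Corollary 1, the error in $W_2$ is not ignorable, as Wu asserts. The error in $W_1$ is ignorable, so Method (2) would have had the correct target had it used $W_1$. By Theorem 3, the error in the pair $(W_1,W_2)$ is not ignorable. Conditioning on a second measurement can therefore destroy a valid control variable.

**Design 2** has $X=(3^3/4^4)\,W^{*4}/(-\eta)^3$. Restrict it to $W^*>0$ and $\eta<0$, so that Assumption 1 holds with index $\log w$. Assumption 3 still holds, because the truncated normal laws of $\eta$ given $\epsilon$ form a complete exponential family. By row 6, the error in $W_2$ is ignorable exactly when $f(w)\propto w^{k-1}e^{-w/2}$ on an interval $(0,i_+)$ for some $k>0$. The normal instrument fails this condition. With any chi-square instrument, the same first stage and the same error would need no correction.

## 6 Conclusion

A mismeasured instrument yields a valid control variable exactly when the scale that makes the first stage additive also makes the error Berkson. For classical errors this leaves the six rows of Table 1, and in those designs no deconvolution is needed.

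The necessity results use a scalar instrument, completeness and smoothness. They concern the triangular representation and the pointwise formula (4). They do not rule out that biases of opposite signs cancel in a particular average effect. Nor do they affect methods that use only $W\perp\epsilon$, such as that of Chernozhukov and Hansen (2005). Characterizing ignorability for average effects, and for vector instruments, remains open.

## 7 Appendix

### 7.1 Appendix A: Useful Lemmas

Let $F^*(x\mid w)=P(h(w,\eta)\le x)$. This function is continuous on $\mathbb R\times I$, and $F(x\mid z)=\int_0^1F^*(x\mid Q(z,t))\,dt$. If $w\in I$ lies in the support of $K_z$, then $F(\cdot\mid z)$ is strictly increasing on the open interval $h(w,(0,1))$.

**Lemma 2.** *Let Assumptions 1–3 hold and let the error be ignorable. Suppose $z\mapsto K_z$ is weakly continuous on a set $\mathcal Z$ of probability one contained in the support of $W$. Then*

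$$\Gamma(t,n)=F\big(h(Q(z,t),n)\mid z\big)$$

*does not depend on $z\in\mathcal Z$.*

*Proof.* For bounded continuous $\phi$, put

$$\Psi(z,n)=\int_0^1\phi\big(F(h(Q(z,t),n)\mid z)\big)\,dt.$$

If $z_j\to z$, then $Q(z_j,t)\to Q(z,t)$ for almost every $t$. By dominated convergence, $F$ and then $\Psi$ are jointly continuous.

Assumption 2 gives $E[\phi(V)\mid W,\epsilon,\eta]=\Psi(W,\eta)$. Take a set $N$ with $P(W\in N)>0$ and define

$$D(n)=E[\Psi(W,n)\mid W\in N]-E[\Psi(W,n)].$$

Ignorability implies $E[D(\eta)\mid\epsilon]=0$. By Assumption 3 and continuity, $D\equiv0$. Shrinking $N$ to a point shows that $\Psi(z,n)$ does not depend on $z$. Hence neither does the law of $F(h(W^*,n)\mid z)$ under $K_z$. The quantile function of that law is $\Gamma(\cdot,n)$. ∎

Under Assumption 4, let $I_z$ be the open interval $Q(z,(0,1))$. For $z,z'\in\mathcal Z$, let $\tau_{zz'}:I_z\to I_{z'}$ send $Q(z,t)$ to $Q(z',t)$.

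**Lemma 3.** *Let Assumption 4 hold.*

*(i) A function $D$ on $I$ with $D\circ\tau_{zz'}=D$ on $I_z$ for all $z,z'$ is constant.*

*(ii) A $C^1$ function $a$ with $a'>0$ is a Berkson index if and only if every $a\circ\tau_{zz'}-a$ is constant. One can then take $b(z)=a(Q(z,1/2))$, which is continuous and nonconstant. There is an open interval $\Xi$ such that, for all $z\in\mathcal Z$ and $w\in I$,*

$$K_z((-\infty,w])=F_\xi\big(a(w)-b(z)\big),\qquad a(I_z)=b(z)+\Xi. \tag{7}$$

*(iii) A Berkson index is unique up to positive affine transformations.*

*Proof.* (i) The value $d(t)=D(Q(z,t))$ does not depend on $z$. Given $t_0$, choose $z,z',w_0$ with $Q(z,t_0)<w_0<Q(z',t_0)$. These inequalities persist for $t$ near $t_0$. Since $\mathcal Z$ is connected, $w_0=Q(z'',t)$ for some $z''$, so $d(t)=D(w_0)$. Thus $d$ is locally constant, hence constant, and $Q$ is onto $I$.

(ii) Condition (2) says that the quantile functions $a(Q(z,\cdot))$ differ only by constants for almost all $z$. Continuity extends this to all $z$, and the other statements follow.

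(iii) If $a$ is a Berkson index, then $\tau=\tau_{zz'}$ is $C^1$ by (ii), and $(a'\circ\tau)\tau'=a'$. The ratio of the derivatives of two Berkson indices therefore satisfies (i). ∎

Under Assumption 5, let $P_U$ be the law of $U$, and let $P_z(du)=f(z-u)P_U(du)/f_W(z)$ be its law given $W=z$. Then $K_z$ is the law of $z-U$ under $P_z$.

**Lemma 4.** *Let Assumption 5 hold.*

*(i) $P_z$ is continuous in total variation on $\mathcal Z$.*

*(ii) If $H$ is a half-line with $0<P(U\in H)<1$, then $P(U\in H\mid W=z)$ is not constant in $z$. The same holds with $W^*$ in place of $U$.*

*(iii) If Assumptions 1–3 hold and the error is ignorable, then $U$ has no atoms and its support is the closure of an open interval $J$.*

*(iv) If $U$ has no atoms and its support is the closure of an open interval $J$, then Assumption 4 holds with $\mathcal Z=I+J$ and $I_z=I\cap(z-J)$.*

*Proof.* (i) Let $z_j\to z$. Since $f$ is lower semicontinuous, dominated convergence gives $\int(f(z-u)-f(z_j-u))^+P_U(du)\to0$. Together with $f_W(z_j)\to f_W(z)$, this gives convergence in $L^1(P_U)$.

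(ii) Otherwise $W$ would have the same law given $U\in H$ as given $U\notin H$. But $E[\arctan(W^*+u)]$ is strictly increasing in $u$, so the two conditional means of $\arctan W$ differ. The argument for $W^*$ is symmetric.

(iii) Lemma 2 applies by (i). The map $w\mapsto F(h(w,1/2)\mid z)$ is continuous and nondecreasing on $I$, and it is injective on the support of $K_z$ in $I$. Hence $Q(z,\cdot)$ has the same jump points and the same intervals of constancy as $\Gamma(\cdot,1/2)$. Let $T$ consist of $0$, $1$, these jump points, and the endpoints of the maximal nondegenerate intervals of constancy. Then $T$ is countable and does not depend on $z$.

Suppose $u_0$ is an atom of $U$ or lies in a gap of its support. One of the half-lines $H=(u_0,\infty)$ and $H=[u_0,\infty)$ has $0<P(U\in H)<1$. If $0<P_z(H)<1$, then $z-u_0\in I$, and this point is an atom of $K_z$ or lies in a gap of its support. So $P_z(H)\in T$ for every $z$. A continuous function from an interval to a countable set is constant, which contradicts (ii).

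(iv) Each $K_z$ has no atoms and its support is the closure of $I\cap(z-J)$. So $Q(z,\cdot)$ is a continuous increasing bijection onto that interval. Part (i) and monotonicity give joint continuity. If $Q(\cdot,t)$ were a constant $w_0$, then $P(W^*\le w_0\mid W=z)=t$ for all $z$, contrary to (ii). ∎

In Lemmas 5 and 6, Assumption 5 holds, $U$ is as in Lemma 4(iv) with $J=(j_-,j_+)$, and $a$ is a $C^\infty$ Berkson index. I write $r=1/a'$, $A=(rf)'/f$ and $\mathcal D=\{(w,z):w\in I,\ z-w\in J\}$.

**Lemma 5.** *The interval $J$ is unbounded. If $J=\mathbb R$, then $a(I)=\mathbb R$. If $J=(0,\infty)$, then $a(i_-)=-\infty$, and $b(z)-a(\min\{z,i_+\})$ is constant.*

*Proof.* If $j_+=\infty$, then $\inf I_z=i_-$, and (7) gives $a(i_-)=b(z)+\inf\Xi$ for all $z$. Since $b$ is nonconstant, $a(i_-)=-\infty$. Likewise $j_-=-\infty$ implies $a(i_+)=\infty$.

If $j_-$ is finite, then $\sup I_z=\min\{z-j_-,i_+\}$ lies in $I$ for some $z$. So $\sup\Xi$ is finite and $b(z)=a(\min\{z-j_-,i_+\})-\sup\Xi$. Likewise $\inf\Xi$ is finite if $j_+$ is.

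It remains to exclude an interval $J$ of finite length $L$. In that case all the intervals $a(I_z)$ have the same finite length $|\Xi|$. If $i_-$ were finite, then $I_z=(i_-,z-j_-)$ would grow strictly with $z$ near $i_-+j_-$, which is impossible. The same holds for $i_+$, so $I=\mathbb R$. Now $a(w+L)=a(w)+|\Xi|$ and $b(z+L)=b(z)+|\Xi|$, so (7) gives $P_{z+L}=P_z$. Hence $f(w+L)/f(w)$ is constant on every interval $z-J$, and therefore on $\mathbb R$. No probability density has this property. ∎

**Lemma 6.** *The error has a density $g$ that is positive and $C^\infty$ on $J$. Put $\ell=g'/g$ and $\omega=\ell'$. Either $\omega\equiv0$, or all of the following hold.*

*(i) $b$ and $f_W$ are $C^\infty$, and $b'$ and $\omega$ have no zeros.*

*(ii) With $c=1/b'$, $B=cf_W'/f_W$ and $\kappa=-\omega'/\omega$, on $\mathcal D$,*

$$\ell(z-w)\,\{c(z)-r(w)\}=B(z)-A(w), \tag{8}$$

$$\kappa(z-w)\,\{c(z)-r(w)\}=c'(z)+r'(w). \tag{9}$$

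*(iii) For each $u\in J$ there is $w\in I$ with $c(w+u)\ne r(w)$.*

*(iv) The function $S=|\omega|^{-1/2}$ satisfies $\kappa=2S'/S$ and $S''=\Lambda S/4$ for a constant $\Lambda$.*

*Proof. Step 1: smoothness of $b$ and $f_W$.* For $\phi\in C_c^\infty(a(I))$, put $\varphi=(\phi\circ a)f$ and $M_\phi(y)=E[\phi(y+\xi)]$. Every element of $C_c^\infty(I)$ is such a $\varphi$. By (7),

$$E[\varphi(z-U)]=f_W(z)\,M_\phi(b(z)). \tag{10}$$

The left side and $M_\phi$ are $C^\infty$, and $M_\phi'=M_{\phi'}$.

Suppose that at some $y_0=b(z_0)$ the functionals $\phi\mapsto M_\phi(y_0)$ and $\phi\mapsto M_{\phi'}(y_0)$ are linearly dependent. The law of $y_0+\xi$ is carried by $a(I)$, and its distributional derivative there is then a multiple of itself. So $\xi$ has a density proportional to $e^{\lambda y}$ on $\Xi$ for some $\lambda$. By (7), $U$ has a density proportional to $(a'e^{\lambda a}/f)(z-u)$ on each interval $J\cap(z-I)$. This density is positive and smooth, and

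$$\ell(u)=-\{\log(a'e^{\lambda a}/f)\}'(w)\quad\text{for all }u\in J,\ w\in I.$$

Hence $\omega\equiv0$, and the lemma holds.

Otherwise, for each $z_0$ there are $\phi_1,\phi_2$ such that $(x,y)\mapsto(xM_{\phi_1}(y),xM_{\phi_2}(y))$ is a local diffeomorphism at $(f_W(z_0),b(z_0))$. Since $f_W$ and $b$ are continuous, (10) shows that they are $C^\infty$. I assume this from now on.

*Step 2: smoothness of the error law.* I claim that

$$\text{for each }u\in J\text{ there is }w\in I\text{ with }b'(w+u)\,r(w)\neq1. \tag{11}$$

If this failed at $u$, then $a(z-u)-b(z)$ would be constant on $u+I$. By (7), so would $P_z([u,\infty))$. For other $z$ this probability is $0$ or $1$. Being continuous, it would be constant on $\mathcal Z$, contrary to Lemma 4(ii).

Differentiate (10) in $z$ and use $(\phi'\circ a)f=r\varphi'-r(f'/f)\varphi$. The law $\pi_z$ of $z-U$ then satisfies, in the sense of distributions on $I$,

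$$\big\{(1-b'(z)r)\,\pi_z\big\}'+\Big\{\frac{f_W'(z)}{f_W(z)}-b'(z)\frac{rf'}f\Big\}\pi_z=0.$$

On an interval where $1-b'(z)r\ne0$, every distributional solution is a constant multiple of a positive smooth function. By (11), and since $J$ lies in the support of $U$, the error has a positive smooth density near every point of $J$. On $\mathcal D$ the equation becomes

$$\{1-b'(z)r(w)\}\,\ell(z-w)=f_W'(z)/f_W(z)-b'(z)A(w). \tag{12}$$

*Step 3: the zeros of $\omega$.* Differentiating (12) in $w$ gives

$$\omega=b'\,(A'-r'\ell+r\omega), \tag{13}$$

where $\ell$ and $\omega$ are evaluated at $z-w$, $b$ at $z$, and $r$ and $A$ at $w$. Differentiate (13) in $z$, multiply by $b'$, and use (13) again:

$$b'(1-b'r)\,\omega'=(b''-b'^2r')\,\omega. \tag{14}$$

Suppose $\omega(u_0)=0$. Choose $w$ by (11) and fix $z=w+u_0$. If $b'(z)=0$, then (13) gives $\omega=0$ near $u_0$. If $b'(z)\neq0$, then (14) is a regular homogeneous linear equation for $\omega$ near $u_0$, with the same conclusion. The zero set of $\omega$ is thus open and closed in $J$.

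If this set is empty, (13) shows that $b'$ has no zeros. Then (8), (9) and (iii) are restatements of (12), (14) and (11).

*Step 4: the equation for $S$.* Applying $\partial_z\partial_w$ to (9) gives $\kappa''(c-r)+\kappa'(c'+r')=0$. Substituting (9) gives $(c-r)(\kappa''+\kappa\kappa')=0$. By (iii), $\kappa''+\kappa\kappa'=0$ on $J$, so $\Lambda=2\kappa'+\kappa^2$ is constant. Finally, $S'/S=\kappa/2$ implies $S''/S=\Lambda/4$. ∎

### 7.2 Appendix B: Proofs of Theorems and Lemmas in the Main Text

**Proof of Theorem 1.** If (2) and (3) hold, then $X=\psi(b(W)+\tilde\eta)$ with $\tilde\eta=\xi+s(\eta)$. Assumption 2 and $\xi\perp W$ give $W\perp(\epsilon,\eta,\xi)$, so the error is ignorable. Uniqueness is Lemma 3(iii).

Now let the error be ignorable. The identity in Lemma 2 is a generalized associativity equation (Aczél, 1966). I solve it by comparing marginal rates of substitution, as in Leontief (1947).

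Each $F(\cdot\mid z)$ is an increasing homeomorphism from $h(I_z\times(0,1))$ onto $(0,1)$. Fix $z,z'$, and put $\tau=\tau_{zz'}$ and $\chi=F^{-1}(\cdot\mid z')\circ F(\cdot\mid z)$. Lemma 2 gives

$$h(\tau(w),n)=\chi(h(w,n)),\qquad w\in I_z,\ n\in(0,1).$$

Varying $n$ with $w$ fixed shows that $\chi$ is $C^1$. Varying $w$ with $n$ fixed then shows that $\tau$ is $C^1$. Dividing the derivative in $w$ by the derivative in $n$ gives, with $\mu=h_w/h_n$,

$$\mu(\tau(w),n)\,\tau'(w)=\mu(w,n). \tag{15}$$

By Lemma 3(i), $\mu(w,n)/\mu(w,1/2)$ does not depend on $w$. Hence $\mu(w,n)=a'(w)/s'(n)$, where $a'=\mu(\cdot,1/2)$ and $s'>0$. In the coordinates $(a(w),s(n))$, which range over a rectangle, the two partial derivatives of $h$ are equal. This proves (3). At $n=1/2$, equation (15) says that $a\circ\tau-a$ is constant. By Lemma 3(ii), $a$ is a Berkson index. ∎

**Proof of Theorem 2.** *Necessity.* By Lemma 4 and Theorem 1, the first stage has a Berkson index $a$. It is $C^\infty$ because $a'$ is proportional to $\mu(\cdot,1/2)$. By Lemma 5, I can normalize $J$ to be $\mathbb R$ or $(0,\infty)$.

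*Case A: $\omega\equiv0$.* Then $\log g$ is affine, so $J=(0,\infty)$ and, after rescaling, $g(u)=e^{-u}$. Put $H(w)=\int_{-\infty}^we^tf(t)\,dt$. The CDF of $K_z$ is $H(w)/H(z)$ for $w\le z$. So $H(W^*)/H(W)$ is uniform given $W$, and $\log H$ is a Berkson index. By uniqueness, the design is in row 6.

In the other cases Lemma 6(i)–(iv) hold. Since $S>0$ on an unbounded interval, $\Lambda\ge0$. Rescale so that $\Lambda\in\{0,1\}$.

*Case B: $J=\mathbb R$.* After a shift and possibly a reflection, $S$ is proportional to $1$, $e^{-u/2}$ or $\cosh(u/2)$. Here $c$ is defined on $\mathbb R$ and has no zeros, and $a(I)=\mathbb R$.

(B1) If $S$ is constant, then $\omega$ is constant and $U$ is normal. Equation (9) gives $c'(z)=-r'(w)$, so $c$ is affine. Having no zeros, $c$ is constant, and so is $r$. Hence $I=\mathbb R$. By (8), $A$ is affine, so $f$ is normal. This is row 1.

(B2) If $S\propto e^{-u/2}$, then $\omega\propto e^u$. Integrability and a shift give $g\propto\exp(qu-e^u)$ with $q>0$. Since $\kappa=-1$, equation (9) reads $c(z)+c'(z)=r(w)-r'(w)$. Thus

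$$r=\gamma-\alpha e^w,\qquad c=\gamma+\delta e^{-z}.$$

(B3) If $S\propto\cosh(u/2)$, then $\kappa(z-w)=(e^z-e^w)/(e^z+e^w)$, and (9) reads

$$e^z(c-c')-e^w(c+c')-e^z(r+r')+e^w(r-r')=0.$$

Applying $\partial_z\partial_w$ shows that $e^{-z}(c+c')'$ and $-e^{-w}(r+r')'$ equal a common constant $2\alpha$. Hence

$$r=\gamma-\alpha e^w-\delta e^{-w},\qquad c=\gamma_1+\alpha e^z+\delta_1e^{-z}.$$

With these functions the equation becomes $(\gamma_1-\gamma)(e^z-e^w)+2(\delta_1-\delta)=0$. So (9) holds exactly when $\gamma_1=\gamma$ and $\delta_1=\delta$.

To find the signs in (B3), note that $1/r$ is positive on $I$ and is not integrable at either endpoint. So $i_+=\infty$ forces $\alpha=0$, $i_-=-\infty$ forces $\delta=0$, and a finite endpoint is a zero of $r$. Therefore $r$ is a positive multiple of one of

$$1,\qquad e^{i_+}-e^w,\qquad e^{-i_-}-e^{-w},\qquad e^{-w}(e^w-e^{i_-})(e^{i_+}-e^w).$$

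In each case $\gamma>0$, $\alpha,\delta\ge0$ and $I=\{r>0\}$. Rescale $a$ so that $\gamma=1$. Since $I$ is nonempty, $4\alpha\delta<1$.

In (B2) the same argument gives $\gamma=1$, $\alpha\ge0$ and $I=\{r>0\}$, and $\delta\ge0$ because $c$ has no zeros. There (8) reads

$$q\delta e^{-z}-\alpha e^z+q\alpha e^w-\delta e^{-w}=B(z)-A(w).$$

So $A=(q+\delta e^{-w})r+\theta$ for a constant $\theta$. Integrating $\{\log(rf)\}'=A/r$ gives row 2.

*Case C: $J=(0,\infty)$.* Since $b'$ has no zeros, Lemma 5 gives $i_+=\infty$, $c=r$ and $a(i_-)=-\infty$. By Lemma 6(iii), $r$ is nonconstant. Letting $z\downarrow w$ in (9), at a point where $r'(w)\ne0$, gives $u\kappa(u)\to2$ as $u\downarrow0$. Hence $S(0+)=0$. So $S\propto u$ if $\Lambda=0$, and $S\propto\sinh(u/2)$ if $\Lambda=1$.

In both cases $\kappa(u)=2/u+\Lambda u/6+O(u^3)$. Evaluate (9) at $(w-u/2,\,w+u/2)$ and compare the coefficients of $u^2$:

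$$\frac{r'''}{12}+\frac{\Lambda r'}6=\frac{r'''}4,\qquad\text{that is,}\qquad r'''=\Lambda r'.$$

If $\Lambda=1$, then $r$ is as in row 5. If $\Lambda=0$, then $r$ is a nonconstant polynomial of degree at most two. It is positive on $I$, and $1/r$ is not integrable at $i_-$, so $i_-$ is finite and is a zero of $r$. Shifting $i_-$ to $0$ gives $r$ as in row 4.

*The densities in (B3) and Case C.* Here $\kappa(u)$ is $\tanh(u/2)$, $2/u$ or $\coth(u/2)$. In each case $\kappa'$ is a nonzero multiple of $S^{-2}$, and hence of $\omega$. So $\ell=\ell_0+\nu\kappa$ with $\nu\ne0$. By (8) and (9),

$$A-\ell_0r+\nu r'=B-\ell_0c-\nu c'.$$

The left side depends only on $w$ and the right side only on $z$, so both equal a constant $\theta$. Integration gives

$$g(u)\propto e^{\ell_0u}S(u)^{2\nu},\qquad f(w)\propto r(w)^{-\nu-1}e^{\ell_0w+\theta a(w)}. \tag{16}$$

Integrability of $g$, with a further rescaling when $S\propto u$, shows that $(\ell_0,\nu)$ equals, respectively,

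$$\Big(\frac{p-q}2,-\frac{p+q}2\Big),\qquad\Big(-1,\frac{q-1}2\Big),\qquad\Big(-p-\frac{q-1}2,\frac{q-1}2\Big)$$

for some $p,q>0$. These are rows 3, 4 and 5.

*Sufficiency.* By Theorem 1, it is enough to show that $a$ is a Berkson index in each row. Row 1 is the normal regression of $W^*$ on $W$. Row 6 was checked in Case A.

In row 2, take $a(w)=-\log(e^{-w}-\alpha)$, which maps $I$ onto $\mathbb R$, and $b(z)=\log(\delta+e^z)$. As a function of $w$,

$$f(w)g(z-w)\propto a'(w)\exp\big\{\theta(a(w)-b(z))-e^{-(a(w)-b(z))}\big\}.$$

So the law of $a(W^*)-b(z)$ given $W=z$ does not depend on $z$.

In row 3, take $c(z)=1+\alpha e^z+\delta e^{-z}$ and $b'=1/c$. Then (9) holds by (B3). In rows 4 and 5, take $b=a$ and $c=r$. Then (9) is linear in $r$. It holds for $r=1,w,w^2$ when $\kappa=2/u$, and for $r=1,e^w,e^{-w}$ when $\kappa=\coth(u/2)$. In all three rows, (16) gives, as a function of $w$,

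$$f(w)g(z-w)\propto a'(w)\,e^{\theta(a(w)-b(z))}\,\Delta(w,z)^\nu,\qquad\Delta=\frac{S(z-w)^2}{r(w)c(z)}.$$

By (9), $(r\partial_w+c\partial_z)\log\Delta=0$. In the coordinates $(a,b)$ this operator is $\partial_a+\partial_b$. The set $\mathcal D$ becomes $\mathbb R\times b(\mathbb R)$ in row 3 and $\{a<b<a(\infty)\}$ in rows 4 and 5. Both sets are convex, so $\Delta$ is a function of $a-b$. For each fixed $z$, the range of $a-b$ is the same, namely $\mathbb R$ or $(-\infty,0)$. So again the conditional law of $a(W^*)-b(z)$ does not depend on $z$. ∎

**Proof of Corollary 1.** Since $\mu=a'/s'$, the index of a first stage is unique up to affine transformations. So I need the entries of Table 1 with constant $r$. Row 1 gives (i), and row 2 with $\alpha=0$ gives (ii). Row 4 has no such entry. In rows 3 and 5, $\log f$ would be affine on $\mathbb R$, which is impossible. In row 6, $\log H$ is affine on $I$ exactly when $I=(-\infty,i_+)$ with $i_+$ finite and $f\propto e^{\lambda w}$ with $\lambda>0$. This gives (iii). ∎

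**Proof of Theorem 3.** The law $K_z$ has density proportional to $f(w)g_1(z_1-w)g_2(z_2-w)$ on $I_z=I\cap(z_1-J_1)\cap(z_2-J_2)$. By dominated convergence, it is continuous in total variation on the open convex set $\mathcal Z=\{z:I_z\neq\emptyset\}$.

Fix $d\in J_1-J_2$. On the line $z_1-z_2=d$, the laws $K_z$ are those of a model with one measurement $z_2$ and error density proportional to $g_1(u+d)g_2(u)$. This *line model* satisfies Assumption 5. By Lemma 4(iv), no conditional quantile is constant, so Assumption 4 holds for the pair.

In cases (a)–(c), $K_z$ depends on $z$ only through the value of $\bar W$, so $W$ and $\bar W$ have the same Berkson indices. By Theorem 1, it remains to show that a $C^\infty$ Berkson index $a$ for the pair forces (a), (b) or (c).

By (7), $a$ is a Berkson index in every line model. By Lemma 5, $(J_1-d)\cap J_2$ is unbounded. Up to normalization and relabeling, two cases remain.

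First let $J_1=(0,\infty)$ and $J_2\in\{\mathbb R,(0,\infty)\}$. Fix $z_1\in I$ and let $z_2$ range over $z_1+J_2$. Then $\sup I_z=z_1$. By (7), $b(z)$ does not depend on $z_2$, and hence neither does $K_z$. Therefore $(\log g_2)''(z_2-w)=0$ for $w\in I_z$. These arguments exhaust $J_2$, so $J_2=(0,\infty)$ and $U_2$ is exponential. Exchanging the two measurements gives (c).

Now let $J_1=J_2=\mathbb R$. Then $a(I)=\mathbb R$, and by (7) $\xi$ has a positive smooth density $f_\xi$ on $\mathbb R$. Write $L=f_\xi'/f_\xi$, $\ell_j=g_j'/g_j$ and $\omega_j=\ell_j'$. Differentiating the log density of $K_z$ gives

$$\frac{f'(w)}{f(w)}-\ell_1(z_1-w)-\ell_2(z_2-w)=\frac{a''(w)}{a'(w)}+a'(w)\,L\big(a(w)-b(z)\big).$$

Since $L$ is nonconstant, for each $z$ there is $w$ with $L'(a(w)-b(z))\ne0$. The implicit function theorem shows that the continuous function $b$ is smooth. Differentiating in $z_j$ gives

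$$\omega_j(z_j-w)=a'(w)\,L'\big(a(w)-b(z)\big)\,\partial_jb(z). \tag{17}$$

By Lemma 6 for the line model with $d=0$, the sum $\omega_1+\omega_2$ has no zeros. So $L'$ has none. By (17), the zero set of each $\omega_j$ is then open as well as closed. It is empty, because $\log g_j$ cannot be affine on $\mathbb R$.

Equation (17) now shows that $\omega_1(z_1-w)/\omega_2(z_2-w)$ does not depend on $w$. Hence $\omega_1'/\omega_1$ and $\omega_2'/\omega_2$ equal a common constant. If it is zero, (a) holds. Otherwise rescale it to $1$, and (b) holds after shifts. (That normal and log-gamma location models admit a scalar sufficient statistic is classical; see Ferguson, 1962.) ∎

**Proof of Corollary 2.** If the error were ignorable, (3) would hold with a Berkson index $a$. By Lemma 5, applied to a line model in the case of two measurements, $a$ is infinite at an endpoint of $I$. As $w$ tends to that endpoint, $\psi(a(w)+s(n))$ tends to a limit that does not depend on $n$. This contradicts strict monotonicity in $n$ at the endpoint. ∎

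**Proof of Lemma 1.** Write $\mathsf F=F_{Y\mid X,W}$. Differentiating $\mathsf F(m(x,e)\mid x,z)=G(e,F(x\mid z),z)$ gives

$$\mathsf F_ym_\epsilon=G_e,\qquad\mathsf F_ym_x+\mathsf F_x=G_vF_x,\qquad\mathsf F_z=G_vF_z+G_z.$$

Substituting in (4) gives $\rho^W=m_x+G_zF_x/(\mathsf F_yF_z)$. Since $F_x/F_z=-1/\tilde h_z$, this is (5). ∎

**Proof of Theorem 4.** Since $V\perp W$, the error is ignorable if and only if $G$ does not depend on $z$. By (5), this is equivalent to $\rho^W=\rho$.

Suppose $\rho^W-\rho$ does not take both signs. By (5), $G$ is monotone in $z$, in the same direction for all $(e,v)$. But $\int_0^1G(e,v,z)\,dv=P(\epsilon\le e)$ for all $z$, because $\epsilon\perp W$. By continuity, $G$ does not depend on $z$. ∎

**Proof of Theorem 5.** For $z$ near $w$ and small $|\sigma|$,

$$E[\phi(W^*)\mid W=z]=\frac{E[\phi(z-\sigma U_0)f(z-\sigma U_0)]}{E[f(z-\sigma U_0)]}.$$

Since $U_0$ is bounded, $F$ is jointly smooth in its arguments and $\sigma$ near $(x,w,0)$. By the implicit function theorem, so is $\tilde h$ near $(w,n,0)$. Put $R=F^*(\tilde h(z,v)\mid W^*)$. Then

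$$\tilde C(e,v,z)=P(\epsilon\le e,V\le v\mid W=z)=E[C(e,R)\mid W=z]$$

is also locally smooth in $(e,v,z,\sigma)$.

Given $W=z$, the variable $R$ has mean exactly $v$, and $R-v=O(\sigma)$ uniformly. Its variance is $\sigma^2\mu(z,v)^2+O(\sigma^3)$, because $\partial_wF^*(x'\mid w)=-\mu(w,n)$ at $x'=h(w,n)$. Taylor's formula gives

$$\tilde C(e,v,z)=C(e,v)+\tfrac12\sigma^2C_{nn}(e,v)\,\mu(z,v)^2+O(\sigma^3).$$

By joint smoothness, the remainder is $\sigma^3$ times a smooth function, so the expansion can be differentiated. Since $G=\partial_v\tilde C$,

$$G_z=\tfrac12\sigma^2\,\partial_v\big[C_{nn}\,\partial_z(\mu^2)\big]+O(\sigma^3).$$

Moreover $G_e=C_{en}+O(\sigma)$, $\tilde h_z=h_w+O(\sigma)$ and $F(x\mid w)=n+O(\sigma)$. The calculation in Lemma 1 is local, so (5) applies and gives (6). ∎
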